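# Solving Singular Systems of Linear Equations under Additive Noise: the Optimal Variance Growth Exponent of Linear Distributed Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** The primal-dual algorithm of Wang and Elia (2014) solves any consistent system $Ax=b$ over a network and tolerates additive white noise. When $A$ is singular, however, the variance of its internal state grows linearly with the time $k$. We reduce this growth by using bounded time-varying gains, assuming $\|A\|\le1$. For every $j\ge2$ we give a linear algorithm that stores $2j$ vectors and whose state has second moment $O(k^{1/j}\log^3k)$. Its estimate converges exponentially in the mean to the least norm solution and has a convergent covariance. If a positive lower bound on the nonzero singular values is known, $O(\log k)$ stored vectors suffice to keep each of them bounded in mean square. We also prove a converse for linear algorithms built from polynomials of bounded degree in $A$ and $A'$, with polynomially bounded gains. If such an algorithm stores $p\ge2$ vectors and converges exponentially in the mean, its worst-case variance growth exponent is at least $1/\lfloor p/2\rfloor$. Our exponent is therefore optimal in this class.

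**Keywords:** Systems of linear equations, singular matrices, additive uncertainties, distributed computation, time-varying systems, lower bounds.

## 1. INTRODUCTION

A network that computes with noisy data needs an accurate estimate, and it also needs its stored and transmitted variables to stay moderate in size. We study these two requirements for a consistent system

$$Ax=b, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ is nonzero and may be singular and non-symmetric. We scale the data so that $\|A\|\le1$, and write $x^*$ for the solution of least Euclidean norm.

Wang and Elia (2014) proposed the iteration

$$\begin{aligned}x(k+1)&=(1-2\gamma)x(k)-\gamma A'\nu(k)+\text{noise},\\ \nu(k+1)&=\nu(k)+\gamma(Ax(k)-b)+\text{noise}.\end{aligned} \tag{2}$$

Their Theorems 2 and 3 show that, for small $\gamma>0$, $\mathbf Ex(k)$ converges exponentially to $x^*$ and the covariance of $x(k)$ converges. When $A$ is singular, the covariance of $\nu(k)$ diverges. The component of $\nu$ in the null space of $A'$ is a random walk, so its variance is proportional to $k$.

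Related difficulties have been addressed in several ways. One can stop updating the drifting variable (Wang and Elia, 2013). One can regularize the dual dynamics, but this moves the equilibrium; see Simpson-Porco et al. (2018), who analyze noise for constraints of full row rank. Wang and Bertsekas (2014) stabilize iterations for singular systems whose data are estimated with increasing accuracy.

In consensus problems, the conflict between robustness to initialization and internal stability is discussed by Kia et al. (2019) and Donato Ridgley et al. (2021). Internal stability there concerns the noise-free dynamics, and it permits an integrator that noise would turn into a random walk. Van Scoy et al. (2015) give a nonlinear estimator designed for averaging. We know of no earlier linear algorithm for (1) that converges exponentially in the mean and has sublinear variance when noise enters every stored variable.

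We consider *linear algorithms of order $p$*,

$$\xi(k+1)=M_k\xi(k)+B_kb+w(k),\qquad x(k)=L_k\xi(k)+D_kb+v(k),\qquad k\ge1. \tag{3}$$

The state $\xi$ consists of $p$ vectors in $\mathbb R^n$, called *registers*. Each block of $M_k,B_k,L_k,D_k$ is a real polynomial in $A$ and $A'$ whose degree is bounded independently of $k$. The coefficients of these polynomials, called *gains*, are fixed in advance and grow at most polynomially in $k$. Algorithm (2) has order two.

We obtain three results.

1. For every $j\ge2$, order $2j$ suffices to reduce the variance from $k$ to $O(k^{1/j}\log^3k)$. The estimate still converges exponentially in the mean and has a convergent covariance. No information beyond $\|A\|\le1$ is needed (Theorem 3).
2. If the nonzero singular values are known to lie in $[1/\kappa,1]$, then $2+\log_2k$ registers suffice to keep every register bounded in mean square, with bias $O(e^{-k/(48\kappa)})$ (Theorem 5).
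3. No algorithm (3) of order $p\ge2$ that converges exponentially in the mean has a worst-case variance exponent below $1/\lfloor p/2\rfloor$ (Theorem 6).

The price is that the gains vary with time, which is unavoidable in the class (3) (Remark 7).

The construction borrows two classical ideas. Its recursion is a Horner evaluation of a Newton-type expansion, estimated by a contour integral as in Walsh (1935). Its hierarchy of stored copies resembles checkpointing (Griewank, 1992) and hash chain traversal (Jakobsson, 2002). There the hierarchy saves recomputation, whereas here it limits the time during which noise can accumulate.

Section 2 builds the basic recursion. Section 3 gives the algorithms and their analysis, and Section 4 proves the lower bound. Section 5 discusses distributed implementation, Section 6 gives an example, and Section 7 concludes.

## 2. A RECURSION THAT ERASES NULL SPACE NOISE

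Let $H=AA'$, and let $\mu>0$ be a lower bound on its nonzero eigenvalues. Then $b\in\mathcal R(H)$ and $x^*=A'H^+b$. Throughout, $C$ denotes a positive constant that does not depend on time and may change from line to line.

Multiplying a register by $H$ erases its null space noise, but it also changes the useful part. We compensate in advance for a long sequence of such multiplications.

Fix step sizes $\tau_1,\dots,\tau_l>0$, extend them periodically, and put $\bar\tau=\max\{1,\tau_1,\dots,\tau_l\}$. We assume that for some $\rho\in(0,1)$,

$$\Big|\prod_{i=1}^l(1-\tau_i\lambda)\Big|\le\rho^l\quad\text{for every nonzero eigenvalue }\lambda\text{ of }H. \tag{4}$$

The choice $l=1$, $\tau_1=1$ satisfies (4) for every $A$ with some $\rho<1$.

We use one of two sequences of block lengths:

- *growing blocks:* $m_q=2l(1+\lfloor\log_2q\rfloor)$ for $q\ge1$;
- *fixed blocks:* $m_q=m$, where $m\ge2$ is a multiple of $l$.

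In both cases $m_q\le m_N\le2(N/q)m_q$ for $q\le N$. Set $\theta_q=(24\bar\tau m_q)^{1/m_q}$, so that $1\le\theta_q\le7\bar\tau$. Define affine polynomials $u_1,u_2,\dots$ by concatenating, for $q=1,2,\dots$, the blocks

$$\theta_q(1-\tau_1\lambda),\ \dots,\ \theta_q(1-\tau_{m_q}\lambda),\ \lambda .$$

For $i\ge1$ let $Q_i=u_1\cdots u_i$, and let $f_i$ be the principal part at $0$ of $1/(\lambda Q_i(\lambda))$. For $i\le0$ let $u_i=1-\lambda$ and $f_i=1/\lambda$.

**Lemma 1.** There are real constants $\gamma_i$, $i\in\mathbb Z$, with $|\gamma_i|\le7\bar\tau^2$ and

$$f_{i-1}=u_if_i+\gamma_i. \tag{5}$$

If $i$ belongs to block $N$ and $\delta_N=1/(\bar\tau m_N)$, then $|f_i(\lambda)|\le1/(|\lambda|-\delta_N)$ for $|\lambda|>\delta_N$.

**Proof.** We first show that $|Q_i|\ge1$ on the circle $|z|=\delta_N$. On this circle $|1-\tau_rz|\ge1-1/m_N$ for every $r$, and $(1-1/m_N)^{m_N}\ge1/4$. A complete block $q\le N$ therefore contributes a factor of modulus at least

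$$24\bar\tau m_q\delta_N/4=6m_q/m_N\ge3q/N.$$

Since $N!/N^N\ge e^{1-N}$, the product over the first $N-1$ blocks, or over the first $N$, has modulus at least one. Each factor $\theta_N(1-\tau_rz)$ also has modulus at least one. Hence $|Q_i|\ge1$.

The only pole of $1/(zQ_i(z))$ inside the circle is $0$. Thus

$$f_i(\lambda)=\frac1{2\pi\mathrm i}\oint_{|z|=\delta_N}\frac{dz}{zQ_i(z)(\lambda-z)},\qquad|\lambda|>\delta_N,$$

which gives the bound on $f_i$.

For $i\ge1$, the Laurent polynomial $f_{i-1}-u_if_i$ has no positive powers, because $u_i$ is affine. It has no negative powers, because $f_{i-1}$ and $u_if_i$ both have the same principal part as $1/(\lambda Q_{i-1})$, where $Q_0=1$. It is therefore a constant $\gamma_i$. Letting $\lambda\to\infty$ shows that $|\gamma_i|$ is at most the absolute slope of $u_i$, which is at most $7\bar\tau^2$. For $i\le0$ we have $\gamma_i=1$. □

Define the *targets* $y_i=f_i(H)b$, where $f_i(H)$ acts on $\mathcal R(H)$. Note that $A'y_i=x^*$ for $i\le0$.

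Each register carries an integer *position*, which depends only on time. In one iteration, a register with content $y$ and position $i$ does one of two things:

- it *steps*: $y\leftarrow u_i(H)y+\gamma_ib+\text{noise}$, and its position becomes $i-1$;
- it *rests*: $y\leftarrow y+\text{noise}$, and its position is unchanged.

The *error* of a register is its content minus the target at its position. By (5), a step multiplies the error by $u_i(H)$ before adding noise. A run of $r$ steps ending at position $i$ multiplies it by $U_{i,r}(H)$, where $U_{i,r}=u_{i+1}\cdots u_{i+r}$.

**Lemma 2.** Let $\rho<\rho_1<1$. Use growing blocks, or fixed blocks with $m$ sufficiently large in terms of $\rho,\rho_1,\mu$ and the step sizes. Then:

(a) $\sup_i\|y_i\|<\infty$.

(b) If exactly $r_+$ of the indices $i+1,\dots,i+r$ are positive, then $|U_{i,r}(\lambda)|\le C\rho_1^{r_+}(1-\mu)^{r-r_+}$ at every nonzero eigenvalue of $H$.

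(c) If these indices include the end of a block, then $U_{i,r}(0)=0$. Otherwise $|U_{i,r}(0)|\le24\bar\tau m_q$, where $q$ is the block containing the positive indices (take $q=1$ if there are none).

**Proof.** Part (a) follows from Lemma 1, since $\delta_N\le\mu/2$ for all but finitely many $N$. Part (c) follows from the definition of the blocks.

For (b), condition (4) gives a constant $C_0\ge1$, depending only on $\rho$ and the step sizes, such that any $r$ consecutive factors in block $q$ have a product of modulus at most $C_0(\theta_q\rho)^r$. As $m_q\to\infty$ we have $\theta_q\to1$. So, when $m_q$ is large, a complete block contributes at most $\rho_1^{m_q+1}$, and a part of length $r$ contributes at most $C_0\rho_1^r$. A run meets at most two incomplete blocks, and the finitely many short blocks change only the constant. Each nonpositive index contributes $1-\lambda\in[0,1-\mu]$. □

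## 3. THE ALGORITHMS AND THEIR ROBUSTNESS TO ADDITIVE UNCERTAINTIES

We assume that the pairs $(w(k),v(k))$ have zero mean and are independent for different $k$. The noise entering each register has covariance $\Sigma_w$, and $v(k)$ has covariance $\Sigma_v$. Noises at the same time may be correlated. The initial state is arbitrary and deterministic.

Fix $j\ge2$. Each level $i=1,\dots,j$ has two registers, a *holder* $\mathsf h_i$ and a *courier* $\mathsf c_i$. Set

$$T_i(t)=\lceil t^{i/j}\rceil,\qquad P_i(t)=\lfloor T_{i-1}(t)/2\rfloor\quad(\text{the latter for }i\ge2).$$

Level $i$ divides time into consecutive *periods* $[t,t+T_i(t))$, starting at $t=1$. All positions are initially zero.

At the start $t$ of a period of level $i$, the holder $\mathsf h_i$ copies the content and position of $\mathsf c_i$. If $i<j$, the courier $\mathsf c_i$ copies those of $\mathsf h_{i+1}$. The top courier $\mathsf c_j$ is instead reset to content zero and position $P_j(t)+T_j(t)$. All copies at time $t$ are simultaneous and precede the update of iteration $t$. During the period the following rules apply.

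- The registers $\mathsf c_j$, $\mathsf c_1$ and $\mathsf h_1$ step at every iteration.
- A courier $\mathsf c_i$ with $1<i<j$ that starts at position $\pi$ makes $\max\{\pi-P_i(t),0\}$ evenly spaced steps.
- A holder $\mathsf h_i$ with $i\ge2$ that starts at position $\pi$ makes $\lfloor\pi/2\rfloor$ evenly spaced steps.

Making $N$ evenly spaced steps in $T$ iterations means stepping at the $r$th iteration exactly when $\lfloor rN/T\rfloor>\lfloor(r-1)N/T\rfloor$. The estimate is

$$x(k)=A'\mathsf h_1(k)+v(k). \tag{6}$$

For $i\ge2$ the position of $\mathsf h_i$ at time $k$ lies in $[0,P_i(k)]$, so the required steps always fit into their period. By Lemma 1, this is an algorithm (3) of order $2j$ with bounded gains.

**Theorem 3.** Let (1) be consistent, let $\|A\|\le1$, and assume (4). With growing blocks, the algorithm satisfies the following for every initial state.

(i) $\limsup_{k\to\infty}\|\mathbf Ex(k)-x^*\|^{1/k}\le\rho^{1/4}$.

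(ii) The matrix $\mathbf E(x(k)-x^*)(x(k)-x^*)'$ converges to
$$\Sigma_v+\sum_{r\ge0}A'(I-H)^r\Sigma_w(I-H)^rA,$$
whose norm is at most $\|\Sigma_v\|+\|\Sigma_w\|$.

(iii) $\mathbf E\big\|\frac1K\sum_{k=1}^Kx(k)-x^*\big\|^2=O(1/K)$.

(iv) $\mathbf E\|\xi(k)\|^2=O(k^{1/j}\log^3k)$.

With fixed blocks as in Lemma 2, the same holds with $\rho_1$ in place of $\rho$ in (i), and with $O(k^{1/j})$ in (iv).

**Proof.** Throughout, $k$ is large.

*The schedule.* A period starting at $t$ ends by $2t$. The content of $\mathsf h_i$ at time $k$ was therefore carried by $\mathsf c_i$ in a period starting at some $t\ge k/4$.

We claim that for $i\ge2$ the position of $\mathsf h_i$ at time $k$ is $\Theta(k^{(i-1)/j})$. This holds whenever $\mathsf c_i$ ends its late periods exactly at $P_i(t)$, because a holder loses at most half of its position. The top courier always ends there. If the claim holds for $\mathsf h_{i+1}$, then $\mathsf c_i$ starts at a position $\Theta(t^{i/j})$, which eventually exceeds $2P_i(t)$. It then ends at $P_i(t)$, and the claim follows by downward induction.

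Consequently each courier $\mathsf c_i$ makes $\Theta(t^{i/j})$ steps per period, and no register rests for more than $Ck^{1/j}$ consecutive iterations. Also, $\mathsf c_1$ starts at a position at most $T_1(t)/2$ and makes $T_1(t)$ steps. Hence the position of $\mathsf h_1$ tends to $-\infty$.

*Histories.* Trace the content of a register at time $k$ backward through the copies. Its history begins with a reset of $\mathsf c_j$ at a time $t_0\ge4^{-j}k$. It then follows an initial segment of

$$\mathsf c_j,\ \mathsf h_j,\ \mathsf c_{j-1},\ \mathsf h_{j-1},\ \dots,\ \mathsf c_1,\ \mathsf h_1 .$$

It spends at most one period in each register, and a full period in each courier that it leaves.

Let $\pi_0\le2k$ and $\pi$ be its first and last positions. Let $N(k,t)$ be the number of its steps in iterations $t+1,\dots,k-1$. The error at time $k$ is

$$-U_{\pi,\pi_0-\pi}(H)y_{\pi_0}+\sum_{t=t_0}^{k-1}G_{k,t}\hat w(t),\qquad G_{k,t}=U_{\pi,N(k,t)}(H), \tag{7}$$

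where $\hat w(t)$ is the noise of the register occupied during iteration $t$. The terms of the sum are independent and have zero mean. Put $\rho_0=\max\{\rho_1,1-\mu\}<1$.

*Proof of (iv).* The target and the first term of (7) are bounded by Lemma 2. Every $Ck^{1/j}$ consecutive iterations of the history contain a step. By Lemma 2(b), the restrictions of the $G_{k,t}$ to $\mathcal R(H)$ have squared norms summing to $O(k^{1/j})$.

On the null space of $H$ we use Lemma 2(c). Let $\bar m=m_{2k}$, so that every block met has at most $\bar m+1$ indices. Steps with nonpositive index occur only at level one, where the history spends $O(k^{1/j})$ iterations. Hence $G_{k,t}$ vanishes on the null space when $k-t>C\bar mk^{1/j}$, and otherwise has norm at most $C\bar m$ there. The second moment is thus $O(\bar m^3k^{1/j})$. This proves (iv) for both kinds of blocks.

*Proof of (i).* Consider the history of $\mathsf h_1$. It leaves $\mathsf h_j$ by time $4t_0$ and spends $O(k^{1-1/j})$ iterations at lower levels. So $t_0\ge k/4-o(k)$. In $\mathsf c_j$ it makes $t_0$ steps with positive index. Since $A'y_\pi=x^*$, (7) and Lemma 2 give

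$$\|\mathbf Ex(k)-x^*\|\le C\rho_1^{t_0}.$$

With growing blocks, $\rho_1$ may be taken arbitrarily close to $\rho$.

*Proof of (ii).* If the history of $\mathsf h_1$ is at level one during iteration $t$, then $N(k,t)=k-1-t$. If it is at level $i\ge2$, then $k-t\le Ck^{i/j}$, and a full period of $\mathsf c_{i-1}$ is still to come. In that case

$$N(k,t)\ge k^{(i-1)/j}/C\ge\sqrt{k-t}/C.$$

Since $A'$ annihilates the null space of $H$, in both cases

$$\|A'G_{k,t}\|\le g(k-1-t),\qquad g(r)=C\rho_0^{\sqrt r/C},\qquad\sum_{r\ge0}g(r)<\infty. \tag{8}$$

For fixed $r$ and large $k$, the last $r$ iterations are all steps with nonpositive index, so $G_{k,k-1-r}=(I-H)^r$. The limit in (ii) now follows from (i), (6), (7) and dominated convergence. The norm bound follows from

$$\sum_{r\ge0}\lambda(1-\lambda)^{2r}=\frac1{2-\lambda}\le1\qquad(0<\lambda\le1).$$

*Proof of (iii).* The biases are summable by (i). Group the noise in $\sum_{k\le K}x(k)$ by the time at which it entered. The groups are independent, and by (8) their second moments are uniformly bounded. The sum therefore has variance $O(K)$. The finitely many early values of $k$ do not affect this bound. □

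**Remark 4.** Suppose the nonzero singular values lie in $[1/\kappa,1]$, with $\kappa>1$ known. Take $l=\lceil\kappa\rceil$, and let the $\tau_i$ be the reciprocals of the roots of the degree $l$ Chebyshev polynomial for $[\kappa^{-2},1]$. The classical estimate (Young, 1953) bounds the left side of (4) by $2((\kappa-1)/(\kappa+1))^l$. We may thus take

$$\rho=2^{1/l}e^{-2/\kappa}<e^{-1/\kappa},$$

and the rate in (i) is below $e^{-1/(4\kappa)}$. In comparison, the rate in Theorem 2 of Wang and Elia (2014) exceeds $1-2\sigma_{\min}^2/\sigma_{\max}^2$.

Acceleration itself is classical, and its order in $\kappa$ is optimal even without noise (Dereziński et al., 2026). Theorem 3 shows that it is compatible with sublinear internal variance and with a limiting covariance bound independent of $\kappa$.

### 3.1 Bounded Variance with Logarithmic Memory

If levels are added as time passes, the rests can be kept uniformly short. We use the step sizes of Remark 4, $\rho_1=e^{-1/\kappa}$, and fixed blocks with $m=m(\kappa)$ as in Lemma 2.

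There are now levels $i=1,2,\dots$, with $T_i=4^i$ and, for $i\ge2$, $P_i=T_i/8$. There is no top courier, and the other rules are unchanged. Initially both registers of level $i\ge2$ have position $P_i$, and those of level one have position zero. At times $k\le4^i$ the registers of a level $i\ge2$ are taken to be zero and are not stored, although their positions follow the rules. At most $2+\log_2k$ registers are stored at time $k$.

**Theorem 5.** Let (1) be consistent, and let the nonzero singular values of $A$ lie in $[1/\kappa,1]$. For every initial state there is a constant $C$ such that, for all $k$, every register has second moment at most $C$ and

$$\|\mathbf Ex(k)-x^*\|\le Ce^{-k/(48\kappa)}.$$

Conclusion (iii) of Theorem 3 also holds.

**Proof.** By induction on time, for $i\ge2$ the holder $\mathsf h_i$ moves from $P_i$ to $P_i/2$ in each period, making $T_i/16$ steps. The courier $\mathsf c_i$ starts in $[2P_i,4P_i]$ and ends at $P_i$, making between $T_i/8$ and $3T_i/8$ steps. The courier $\mathsf c_1$ starts at a position at most $2$ and makes four steps. So the position of $\mathsf h_1$ is never positive.

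Trace a content backward until time one or until it lies in an unstored register, and call this time $t_0$. Its error at $t_0$ is bounded by Lemma 2(a).

A run of rests in this history cannot contain a full courier period. It therefore meets at most two couriers and one holder, and has length at most $7+15+7<32$. At most eight steps of the history have nonpositive index. By Lemma 2(b) and (c), the matrix that propagates the error from time $t$ to time $k$ has norm at most $C\rho_1^{(k-t)/32}$ on all of $\mathbb R^n$. This proves the bound on second moments.

Now consider the history of $\mathsf h_1$. It contains at least $\lfloor(k-t_0)/32\rfloor$ steps. If it begins in an unstored register of level $i$, its first position is at least $P_i/2=4^i/16\ge t_0/16$, so it also contains at least $t_0/16$ steps. In every case it contains at least $k/48-2$ steps, and Lemma 2(b) gives the bound on the bias. Conclusion (iii) follows by grouping the noise as before. □

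## 4. A LOWER BOUND FOR ALGORITHMS OF FIXED ORDER

We now show that the exponent in Theorem 3 cannot be lowered. Well-conditioned $2\times2$ singular systems already force it.

**Theorem 6.** Consider an algorithm (3) of order $p$, with $\xi(1)=0$ and white noise $w$ of identity covariance. Suppose that for every $\sigma\in[1/2,1]$, on the data $A=\operatorname{diag}(\sigma,0)$ and $b=(1,0)'$,

- $\mathbf Ex(k)$ converges exponentially to $x^*$, and
- $\|\operatorname{Cov}\xi(k)\|=O(k^\alpha)$.

The rate and the constants may depend on $\sigma$. Then

$$\alpha\ge\frac1{\max\{1,\lfloor p/2\rfloor\}}.$$

**Proof.** The output must reproduce $1/\sigma$, which has a pole at zero, while a small variance forces the dynamics near zero to forget quickly. We show that this forces the observability matrices to gain two in rank each time the horizon grows by a factor of about $k^\alpha$.

*Step 1: reduction to one variable.* The two coordinates decouple. They are described by polynomial matrices $M_k(z),B_k(z),L_k(z),D_k(z)$ of sizes $p\times p$, $p\times1$, $1\times p$ and $1\times1$, evaluated at $z=\sigma$ and $z=0$. Define

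$$\Phi(t,s)=M_{t-1}\cdots M_s,\qquad\bar\xi_t=\sum_{u=1}^{t-1}\Phi(t,u+1)B_u,\qquad\bar x_t=L_t\bar\xi_t+D_t,$$

$$\varepsilon_t(z)=1-z\bar x_t(z),\qquad o_{t,s}=L_t\Phi(t,s).$$

For real $z$, the state covariance satisfies $\Pi_1=0$ and $\Pi_{t+1}=M_t\Pi_tM_t'+I$. In particular $\alpha\ge0$.

For each integer $N_0\ge1$, the set of $\sigma\in[1/2,1]$ satisfying

$$|\varepsilon_t(\sigma)|\le N_0e^{-t/N_0},\qquad\|\Pi_t(\sigma)\|\le N_0t^\alpha\qquad\text{for all }t \tag{9}$$

is closed, and these sets cover $[1/2,1]$. By Baire's theorem, one of them contains a nondegenerate closed interval $J$. We enlarge $N_0$ so that the second inequality also holds at $z=0$.

Write $\|f\|_J$ for the supremum norm on $J$. For a nonzero polynomial $f$ of degree at most $d$, and for $|z|\le1$, we use

$$|f(z)|\le C^d\|f\|_J,\qquad|f(z)|\ge(\eta/3)^d\|f\|_J. \tag{10}$$

The first is Bernstein's growth inequality (Walsh, 1935), with $C$ depending only on $J$. The second requires that $z$ be at distance at least $\eta\in(0,1]$ from every zero $z_0$ of $f$. It follows by factoring $f$, since $|\sigma-z_0|\le3|z-z_0|/\eta$ for $\sigma\in J$.

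*Step 2: stability near zero.* Let $K$ be large and $V=N_0(2K)^\alpha$. On $J\cup\{0\}$ we have $I\preceq\Pi_t\preceq VI$ for $2\le t\le2K$. For $2\le t<t+1\le2K$ it follows that

$$\|\Pi_{t+1}^{-1/2}M_t\Pi_t^{1/2}\|=\|I-\Pi_{t+1}^{-1}\|^{1/2}\le1-\frac1{2V}.$$

For $|z|\le1$ we have $\|M_t(z)-M_t(0)\|\le K^C|z|$. Let $\delta=K^{-q_0}$, where $q_0$ is a large constant. Keeping the weights $\Pi_t(0)$, the displayed norm is at most $1-1/(4V)$ for $|z|\le\delta$. Hence

$$\|\Phi(t,s)\|\le\sqrt V\,e^{-(t-s)/(4V)}\qquad(2\le s\le t\le2K) \tag{11}$$

both on $J$ and on the disc $|z|\le\delta$.

On these sets, $o_{t,s}$, $\bar\xi_t$ and $\bar x_t$ are thus bounded by $K^C$, with $C$ independent of $q_0$. Increasing $q_0$, we obtain

$$|\varepsilon_t(z)|\ge1/2\qquad(|z|\le\delta,\ t\le2K). \tag{12}$$

*Step 3: a bound on minors.* Let $O_{s,T}$ be the matrix with rows $o_{t,s}$ for the integers $t\in[s,s+T]$. Let $\varepsilon$ be the corresponding column of the $\varepsilon_t$. Let $\Lambda_r(s,T)$ be the largest $\|\cdot\|_J$ norm of an $r\times r$ minor of $O_{s,T}$, or zero if there is no such minor.

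We claim that, for $2\le s\le s+T\le2K$ and $|z|\le\delta$, every $r\times r$ minor $F$ of $[O_{s,T}\ \ \varepsilon]$ satisfies

$$|F(z)|\le K^Ce^{CT}\big(\Lambda_r(s,T)+e^{-s/N_0}\big). \tag{13}$$

A minor of $O_{s,T}$ has degree at most $C(T+1)$, so for such a minor (13) follows from (10).

Suppose that $F$ uses the last column. Let $\tilde F$ be obtained by replacing $\varepsilon$ with $\varepsilon+zO_{s,T}\bar\xi_s$. The entries of this new column are

$$1-z\Big(D_t+L_t\sum_{u=s}^{t-1}\Phi(t,u+1)B_u\Big),$$

so $\deg\tilde F\le C(T+1)$. The difference $\tilde F-F$ is a combination of at most $p$ minors of $O_{s,T}$ of size $r$, whose coefficients are entries of $\pm z\bar\xi_s$.

By (9), $\|F\|_J\le K^Ce^{-s/N_0}$. Hence $\|\tilde F\|_J\le K^C(\Lambda_r(s,T)+e^{-s/N_0})$. Applying (10) to $\tilde F$ and to each minor in the difference proves (13).

For $a,\beta>0$, we say that *$S(r,a,\beta)$ holds* if there is $\omega\in(0,1)$ such that, for all large $k$, some integer $s\in[k,k+k^\beta]$ satisfies

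$$\Lambda_r(s,s^a)\ge\exp(-s^\omega). \tag{14}$$

Take $r=1$, $T=0$, $K=s$ and $z=0$ in (13). Since $\varepsilon_s(0)=1$, we get $\Lambda_1(s,0)\ge s^{-C}$ for large $s$. So $S(1,a,\beta)$ always holds. On the other hand, $S(p+1,a,\beta)$ never holds, since $\Lambda_{p+1}=0$.

*Step 4: increasing the rank.* Suppose that $S(r,a,\beta)$ holds with $r\le p$ and $a,\beta<1$. We show that $S(r+1,a',\beta')$ holds whenever

$$\max\{a,\beta\}<a'<1,\qquad\beta'>\beta,\qquad\beta'-\alpha\max\{1,\beta'\}>a. \tag{15}$$

Choose $\omega'$ with $\max\{\omega,a'\}<\omega'<1$. If the conclusion fails, there are arbitrarily large $k$ such that, with $K=k+k^{\beta'}$,

$$\Lambda_{r+1}(s,s^{a'})<\exp(-s^{\omega'})\quad\text{for all integers }s\in[k,K]. \tag{16}$$

Fix such a $k$, and note that $\log K=O(\log k)$. By $S(r,a,\beta)$, there are times $s_0<\dots<s_N$ in $[k,K]$ that satisfy (14) and

$$s_0\le k+k^\beta,\qquad s_{i+1}\le s_i+3s_i^\beta,\qquad s_N\ge K-3K^\beta.$$

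For large $k$, (15) gives

$$s_{i+1}+s_{i+1}^a\le s_i+s_i^{a'},\qquad s_N-s_0\ge k^{\beta'}/2. \tag{17}$$

For each $i$, select an $r\times r$ submatrix of $O_{s_i,s_i^a}$ whose determinant $\Delta_i$ has maximal norm on $J$. The $\Delta_i$ have at most $CK^2$ zeros in total. Some $z\in[0,\delta]$ is therefore at distance at least $k^{-C}$ from all of them. By (10),

$$|\Delta_i(z)|\ge\|\Delta_i\|_J\exp(-Cs_i^a\log k). \tag{18}$$

For the rest of this step, all polynomials are evaluated at this $z$.

Call $\zeta\in\mathbb R^p$ *fitted at $s_i$* if $o_{t,s_i}\zeta=\varepsilon_t$ for the $r$ selected rows $t$. Every such vector satisfies

$$|\varepsilon_t-o_{t,s_i}\zeta|\le\exp(-\tfrac23s_i^{\omega'})(1+\|\zeta\|)\qquad(s_i\le t\le s_i+s_i^{a'}). \tag{19}$$

To see this for an unselected row $t$, border the selected submatrix with that row and with the column $\varepsilon-O_{s_i,s_i^{a'}}\zeta$. The determinant equals $\pm\Delta_i(\varepsilon_t-o_{t,s_i}\zeta)$. By linearity in the last column, it is also a combination of minors of size $r+1$ of $[O_{s_i,s_i^{a'}}\ \ \varepsilon]$, with coefficients $\pm1$ and entries of $\pm\zeta$. Bound these minors by (13) and (16), and divide by $\Delta_i$ using (14) and (18). All factors lost are $\exp(o(s_i^{\omega'}))$, uniformly in $i$. This proves (19).

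We now construct vectors $\zeta_i$ fitted at $s_i$. Let $\zeta_0$ be the fitted vector supported on the selected columns. Cramer's rule, (13), (14), (18) and the maximality of $\Delta_0$ give

$$\|\zeta_0\|\le\exp(Ck^a\log k).$$

Given $\zeta_i$, the vector $\Phi(s_{i+1},s_i)\zeta_i$ satisfies the selected equations at $s_{i+1}$ up to the error in (19). This follows from (17) and the identity $o_{t,s_{i+1}}\Phi(s_{i+1},s_i)=o_{t,s_i}$. The inverse of the submatrix selected at $s_{i+1}$ has norm at most $K^C/|\Delta_{i+1}|\le\exp(o(s_i^{\omega'}))$. Correcting the selected coordinates thus gives a fitted vector

$$\zeta_{i+1}=\Phi(s_{i+1},s_i)\zeta_i+e_i,\qquad\|e_i\|\le\exp(-k^{\omega'}/2)(1+\|\zeta_i\|).$$

Put $Z=\sqrt V\|\zeta_0\|+1$. Since $a<\omega'$, for large $k$ we have

$$K\sqrt V\exp(-k^{\omega'}/2)(1+Z)\le\exp(-k^{\omega'}/3).$$

Unrolling the recursion and using (11), we find by induction that $\|\zeta_i\|\le Z$ for all $i$, and that

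$$\|\zeta_N\|\le\sqrt V\exp\Big(Ck^a\log k-\frac{k^{\beta'}}{8V}\Big)+\exp(-k^{\omega'}/3).$$

Here $V=O(k^{\alpha\max\{1,\beta'\}})$. By (15), the right side decays faster than every power of $k$. Then (19) with $i=N$ and $t=s_N$ shows that $|\varepsilon_{s_N}|<1/2$ for large $k$. This contradicts (12).

*Step 5: counting.* Suppose that $\alpha\max\{1,\lfloor p/2\rfloor\}<1$. Choose $\epsilon>0$ so small that

$$a_r=\alpha\lfloor(r-1)/2\rfloor+r\epsilon,\qquad\beta_r=\alpha\lfloor r/2\rfloor+r\epsilon$$

are less than one for all $r\le p$. For $r<p$ we have $a_{r+1}>\beta_r\ge a_r$, $\beta_{r+1}>\beta_r$ and $\beta_{r+1}-\alpha>a_r$. Step 4 therefore leads from $S(1,a_1,\beta_1)$ to $S(p,a_p,\beta_p)$.

Since $\alpha<1$, condition (15) can be met once more, with $a'\in(\beta_p,1)$ and $\beta'$ large. This gives $S(p+1,a',\beta')$, which is impossible. □

Theorems 3 and 6 show that the optimal exponent for order $p\ge2$ is $1/\lfloor p/2\rfloor$. For $p=2,3$ it is attained by (2), and for odd $p\ge5$ one register can be left unused. In particular, a bounded variance as in Theorem 5 is impossible with a fixed number of registers.

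**Remark 7.** A time-invariant algorithm (3) of any order that satisfies the hypotheses of Theorem 6 has $\alpha\ge1$. Indeed, if $\alpha<1$, then (11) shows that $M(z)$ has spectral radius less than one on $J\cup\{0\}$. The rational function $L(I-M)^{-1}B+D$ is then regular at zero and equals $1/z$ on $J$, a contradiction.

## 5. DISTRIBUTED IMPLEMENTATION

The algorithms run on the same bipartite graph as (2), in which row node $r$ is linked to column node $s$ when $a_{rs}\ne0$. Row node $r$ stores $b_r$ and the $r$th component of every register. Copies, resets and rests are local operations.

For a step, the column nodes form $A'y$ and return it, and the row nodes form $A(A'y)$. One iteration therefore takes one round trip, with at most one scalar per register on each link in each direction. The estimate (6) is the intermediate value for $\mathsf h_1$, so column node $s$ obtains $x_s(k)$.

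Because the gains are bounded, zero-mean white noise on the links amounts to register noise of uniformly bounded variance. Only Theorem 3(ii) used a constant noise covariance. The other conclusions, and the boundedness of the covariance of $x(k)$, need only a uniform bound.

The nodes need a common iteration counter. The positions and gains are determined by the design parameters and can be generated in advance. We assume that they are available exactly, and we do not count them as registers.

## 6. EXAMPLE

Take $l=1$, $\tau_1=1$ and growing blocks. The first block is $u_1=u_2=\sqrt{48}(1-\lambda)$, $u_3=\lambda$. We find

$$f_1=\frac1{\sqrt{48}\,\lambda},\qquad f_2=\frac1{48\lambda},\qquad f_3=\frac1{48\lambda^2}+\frac1{24\lambda},$$

so that $\gamma_1=1$, $\gamma_2=1/\sqrt{48}$ and $\gamma_3=-1/24$. The step from position three is $y\leftarrow Hy-b/24$. It removes all earlier null space noise and maps the target $y_3$ exactly to $y_2$.

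For the $4\times4$ example of Wang and Elia (2014), the null space of $A'$ is spanned by $(1,-1,1,0)'$. With independent noises of variance $0.01$, the component of $\nu$ in this direction has variance $0.01k$ after $k$ iterations of (2). After the data are divided by four, Theorem 3 applies. It bounds the second moment of the whole state by $O(k^{1/2}\log^3k)$ with four registers, and by $O(k^{1/3}\log^3k)$ with six.

## 7. CONCLUSIONS

For consistent systems with $\|A\|\le1$ and additive white noise, we have determined how slowly the internal variance can grow in an algorithm (3) that converges exponentially in the mean. With $p\ge2$ registers the optimal exponent is $1/\lfloor p/2\rfloor$. With a known lower bound on the nonzero singular values, logarithmically many registers keep every register bounded in mean square.

The results are asymptotic, and their constants may be large. The bound of Theorem 3(iv) does not improve when $A$ is nonsingular, a case in which (2) already has bounded covariance. The lower bound does not cover nonlinear algorithms, and we have not shown that the logarithmic number of registers in Theorem 5 is the smallest possible.
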